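# Convergence to Exact Temporal-Difference Solutions with Arbitrary Smooth Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give temporal-difference (TD) algorithms that converge to exact TD solutions with any smooth value function approximator. The nonlinear GTD2 and TDC algorithms of Maei et al. (2009) descend the projected Bellman error. Their guarantee, like its later refinements, is local, and it requires a nonsingular gradient covariance matrix. We add to these algorithms one random term, whose size is read off the auxiliary weights. We prove that if the parameter set contains a TD solution, then from every initial condition the iterates converge almost surely to the set of TD solutions, which are the *global* optima of the projected Bellman error. With weight decay on the auxiliary weights, nonsingularity is not needed either. Solutions may be degenerate or non-isolated, there may be infinitely many spurious local minima, and the data may be Markovian and off-policy. Each update still takes time linear in the number of parameters. A variant converges to stationary points on every problem, and to TD solutions with probability arbitrarily close to one when they exist.

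## 1 Introduction

We study policy evaluation in a Markov Decision Process (MDP) when values are represented by a smooth nonlinear function of $n$ parameters. TD(0) (Sutton, 1988) looks for parameters at which its expected update is zero; we call these *TD solutions*. With a nonlinear approximator it can diverge instead (Tsitsiklis & Van Roy, 1997). Maei et al. (2009) obtained stable algorithms, nonlinear GTD2 and TDC, by descending an objective whose zeros are the TD solutions. They proved almost sure convergence to equilibria of its gradient flow. Because the objective is not convex, they regarded a local guarantee as the strongest available.

A local minimum of this objective need not be a TD solution, however (Section 6). Later analyses supply finite-sample bounds, but still concern stationary points and still assume a nonsingular gradient covariance (Qiu et al., 2020; Xu & Liang, 2021; Wang et al., 2021). Singular problems have been studied for linear approximators (Na & Lee, 2026). Global results for nonlinear TD use special structure, such as very wide networks (Cai et al., 2019) or conditions relating the approximator to the Markov chain (Brandfonbrener & Bruna, 2020).

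In this paper we replace the local guarantee by a global one, under the same smoothness assumption as Maei et al. and at the same cost per step. To our knowledge, this is the first proof that an incremental TD algorithm converges almost surely to TD solutions for an arbitrary smooth approximator.

The argument has three ingredients. The first is noise whose variance is proportional to the objective. This idea is not ours. Miclo (2025) and Benaïm and Miclo (2024), whose work is closest to this paper, prove almost sure global convergence of the corresponding diffusion. They work in continuous time, with exact gradients, and with a Morse objective whose minimum is known to be zero. Related schemes are studied by Wojtowytsch (2021) and Engquist et al. (2022). Classical annealing, by contrast, gives convergence in probability (Gelfand & Mitter, 1991). The idea suits TD learning, where the target value is zero and the auxiliary weights already estimate the objective.

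The second ingredient is our main technical contribution. The Morse condition fails when solutions are not isolated, as happens with neural networks. We dispense with all conditions on the landscape by constructing a Lyapunov function that has two bounded derivatives even on the solution set, where the diffusion degenerates. The third ingredient is averaging, which this regularity makes possible. It handles the discrete steps, the projection, the Markovian data and the lag of the auxiliary weights.

Section 2 fixes notation and Section 3 recalls the earlier algorithms. Section 4 constructs the Lyapunov function and the new algorithms, Section 5 proves convergence, and Section 6 gives examples.

## 2 Notation and Background

Fix a policy in a finite MDP with state space $\mathcal S$. Let $P$ be its transition matrix, $R$ its expected reward vector and $\gamma\in(0,1)$ the discount factor. The Bellman operator is $TV=R+\gamma PV$. The learner observes transitions $X_k=(s_k,r_k,s_k')$.

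**Assumption A1** $(X_k)_{k\ge0}$ is an irreducible Markov chain on a finite set, with any initial distribution. Under its stationary law, $s\sim d$, $\mathbb E[r\mid s]=R(s)$ and $s'\sim P(s,\cdot)$.

This covers independent samples and on-policy trajectories. The distribution $d$ need not be stationary for $P$. Expectations of unindexed quantities refer to the stationary law, and $D=\operatorname{diag}(d)$.

Throughout, $V_\theta(s)$ is three times continuously differentiable in $\theta\in\mathbb R^n$. The parameter set $C$ is compact and convex, with nonempty interior and smooth boundary; a ball is an example. We write $\Gamma$ for the projection onto $C$, $\nu$ for the outward unit normal, and $|\cdot|$ for both Euclidean norm and volume. The space $\mathcal C^{2,1/2}(C)$ consists of the functions on $C$ whose second derivatives are Hölder continuous with exponent $1/2$.

Put $\phi=\nabla V_\theta(s)$, $\phi'=\nabla V_\theta(s')$ and $\delta=r+\gamma V_\theta(s')-V_\theta(s)$. The expected TD(0) update and the set of TD solutions are
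$$g(\theta)=\mathbb E[\delta\phi],\qquad U=\{\theta: g(\theta)=0\}.$$

## 3 Gradient TD Algorithms with Function Approximation

Let $\Pi_\theta$ be the $D$-orthogonal projection onto the span of the partial derivatives of $V_\theta$. The mean-square projected Bellman error (MSPBE) is $\|\Pi_\theta(TV_\theta-V_\theta)\|_D^2$, and it vanishes exactly on $U$. For $\eta\ge0$ define
$$W(\theta)=\mathbb E[\phi\phi^\top]+\eta I,\qquad w_\theta=W(\theta)^{-1}g(\theta),\qquad J(\theta)=g(\theta)^\top w_\theta .$$

**Assumption A2** Either $\eta>0$, or $\eta=0$ and $\mathbb E[\phi\phi^\top]$ is nonsingular on $C$.

The second case is that of Maei et al., and there $J$ is the MSPBE. The first case is a choice made by the user and places no restriction on the problem. It amounts to weight decay on the auxiliary weights, as in Ghiassian et al. (2020). In both cases the zeros of $J$ in $C$ are exactly $U\cap C$.

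For a transition and a pair $(\theta,w)$, set
$$H=(\delta-\phi^\top w)\phi-\eta w,\qquad h=(\delta-\phi^\top w)\nabla^2V_\theta(s)\,w,$$
and let $G$ be either of
$$G=(\phi-\gamma\phi')\phi^\top w-h\quad\text{(GTD2)},\qquad G=\delta\phi-\gamma\phi'\phi^\top w-\eta w-h\quad\text{(TDC)}.$$
A subscript $k$ means evaluation at $(\theta_k,w_k,X_k)$. The algorithms of Maei et al. take $\eta=0$ and iterate
$$w_{k+1}=w_k+\beta_kH_k,\qquad\theta_{k+1}=\Gamma(\theta_k+\alpha_kG_k).\tag{1}$$
Their guarantee concerns the stationary set[1]
$$\Lambda=\{\theta\in C:\nabla J(\theta)^\top(y-\theta)\ge0\text{ for all }y\in C\},$$
which contains $U\cap C$ and can be much larger.

## 4 Temporal-Difference Learning with Error-Scaled Noise

Our aim is to replace $\Lambda$ by $U\cap C$. We start by observing that the auxiliary weights estimate the value of $J$ as well as its gradient. Define
$$\sigma=\big((\phi^\top w)^2+\eta|w|^2\big)^{1/2}.$$

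**Lemma 1.** *Under A2, $J$ and $w_\theta$ are twice continuously differentiable on $C$, and for some $L\ge1$,*
$$|\nabla J|\le2L\sqrt J,\qquad\|\nabla^2J\|\le L\quad\text{on }C.\tag{2}$$
*Moreover, $\sqrt J$ is $L$-Lipschitz on $C$. At $w=w_\theta$, for either choice of $G$,*
$$\mathbb E[G]=-\tfrac12\nabla J(\theta),\qquad\mathbb E[\sigma^2]=J(\theta).\tag{3}$$

*Proof.* The maps $g$ and $W$ are twice continuously differentiable, and $W$ is positive definite on $C$. The regularity claims follow from $J=|W^{-1/2}g|^2$.

The gradient identity is Theorem 1 of Maei et al. when $\eta=0$. In general, differentiating $J=\max_w(2w^\top g-w^\top Ww)$ at the maximizer $w=w_\theta$ gives
$$\tfrac12\nabla J=\mathbb E[(\gamma\phi'-\phi)\phi^\top w+h].$$
The two choices of $G$ differ by $H$, whose mean $g-Ww$ vanishes at $w_\theta$. Finally, $\mathbb E[\sigma^2]=w_\theta^\top Ww_\theta=J$. $\square$

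By (3), sampled transitions suffice to imitate the diffusion with generator
$$\mathcal Lf=-\tfrac12\nabla J^\top\nabla f+\frac{J}{2m}\Delta f,$$
where $\Delta$ is the Laplacian and $m>0$ is a parameter. Up to a constant factor, this is the generator of Benaïm and Miclo (2024). Where $J>0$,
$$2m\,\mathcal Lf=J^{m+1}\operatorname{div}(J^{-m}\nabla f).\tag{4}$$

The objective is not a Lyapunov function for $\mathcal L$, since it has to increase on the way out of a spurious minimum. The next theorem provides a function that decreases in expectation wherever $J>0$.

**Theorem 1.** *Let $J\ge0$ be any twice continuously differentiable function on $C$ that satisfies (2) and vanishes at some $\theta^*\in C$. Let $m\ge(n+3)/2$. Then there is $u\in\mathcal C^{2,1/2}(C)$ such that*
$$\mathcal Lu=-J^{m+1}\ \text{ on }C,\qquad\partial_\nu u=0\ \text{ on }\partial C.$$
*Its norm is bounded in terms of $n$, $m$, $C$ and $L$ alone.*

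We use three classical facts from Gilbarg and Trudinger (2001).

- **(E1)** (Section 6.7.) If $\omega\in\mathcal C^2(C)$ is positive and $F\in\mathcal C^1(C)$ has integral zero, then the problem $\operatorname{div}(\omega\nabla v)=F$, $\partial_\nu v=0$ has a solution in $\mathcal C^{2,1/2}(C)$.
- **(E2)** (Lemma 7.16 and (7.45).) If $v\in\mathcal C^1$ has mean zero on a bounded convex domain $\Omega$, then $|v(x)|\le K\int_\Omega|x-y|^{1-n}|\nabla v(y)|\,dy$ and $\|v\|_{L^2}\le K\|\nabla v\|_{L^2}$. Here $K$ depends only on $n$, an upper bound on the diameter and a lower bound on the volume.
- **(E3)** (Local Schauder estimates, Sections 6.1 and 6.7.) Let $x\in C$, $0<\ell\le\ell_0$ and $\Omega=\{z:|z|<1,\ x+\ell z\in C\}$. Suppose $v\in\mathcal C^{2,1/2}(\Omega)$ solves $\Delta v-b^\top\nabla v=F$, with zero normal derivative where $x+\ell z\in\partial C$. Then
$$\|v\|_{\mathcal C^{2,1/2}(\Omega\cap\{|z|<1/2\})}\le K\big(\sup\nolimits_\Omega|v|+\|F\|_{\mathcal C^1(\Omega)}\big).$$
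Here $K$ depends only on $C$, $\ell_0$ and a bound on $\|b\|_{\mathcal C^1(\Omega)}$. It is uniform in $x$ and $\ell$ because the dilated boundaries have uniformly bounded $\mathcal C^3$ charts.

*Proof.* We regularize the equation with a parameter $\varepsilon\in(0,1]$ and bound its solution uniformly in $\varepsilon$. Constants $K$ depend only on $n,m,C,L$.

Let $\rho=(J+\varepsilon^2)^{1/2}$. By (2), $\rho$ is $L$-Lipschitz, so
$$\varepsilon\le\rho(y)\le\varepsilon+L|y-\theta^*|\le K.\tag{5}$$
By convexity, $|C\cap B(x,\ell)|\ge\ell^n/K$ for $x\in C$ and $\ell$ in any fixed bounded range. Rescaling a fixed smooth bump therefore gives a function $\chi\ge0$, supported in $B(\theta^*,\varepsilon)$, with $\int_C\chi=|C|$, $\chi\le K\varepsilon^{-n}$ and $|\nabla\chi|\le K\varepsilon^{-n-1}$. On its support $\rho\le K\varepsilon$, so throughout $C$,
$$\chi\le K\rho^{-n},\qquad|\nabla\chi|\le K\rho^{-n-1}.\tag{6}$$
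By (E1), there is $v\in\mathcal C^{2,1/2}(C)$ with
$$\operatorname{div}(\rho^{-2m}\nabla v)=\chi-1,\qquad\partial_\nu v=0,\qquad\textstyle\int_Cv=0.\tag{7}$$

*Step 1: the energy is bounded.* This step is in the spirit of the finite-energy criterion for transience (Lyons, 1983). Let $\mathcal E=\int_C\rho^{-2m}|\nabla v|^2$. Integration by parts gives $\mathcal E=-\int_C\chi v$. Treating the cases $|y-\theta^*|\le2\varepsilon$ and $|y-\theta^*|>2\varepsilon$ separately, we have
$$\int_C\chi(x)|x-y|^{1-n}dx\le K(\varepsilon+|y-\theta^*|)^{1-n}.$$
Hence, by (E2), Cauchy–Schwarz and (5),
$$\mathcal E\le K\int_C|\nabla v(y)|(\varepsilon+|y-\theta^*|)^{1-n}dy\le K\mathcal E^{1/2}\Big(\int_C(\varepsilon+|y-\theta^*|)^{2m+2-2n}dy\Big)^{1/2}.$$
The last integral is bounded uniformly in $\varepsilon$, because $2m+2-2n>-n$. Thus $\mathcal E\le K$.

Only one zero of $J$ was used here. The bound nevertheless forces $\nabla v$ to be small in mean square wherever $J$ is small, including near all other zeros.

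*Step 2: pointwise bounds.* Put $q=m+1-n/2\ge5/2$. Fix $x\in C$ and let $\ell=\ell(x)=\rho(x)/(2L)$. Then $L\ell\le\rho\le3L\ell$ on $C\cap B(x,\ell)$. The set $\Omega$ of (E3) is convex, with diameter at most 2 and volume at least $1/K$. Let $\tilde v(z)$ be $v(x+\ell z)$ minus its mean over $\Omega$. By (E2) and Step 1,
$$\|\tilde v\|_{L^2(\Omega)}^2\le K\ell^{2-n}\int_{C\cap B(x,\ell)}|\nabla v|^2\le K\ell^{2-n+2m}\mathcal E\le K\ell^{2q}.\tag{8}$$
Equation (7) becomes $\Delta\tilde v-b^\top\nabla\tilde v=F$, where
$$b=m\ell\,\nabla J/\rho^2,\qquad F=\ell^2\rho^{2m}(\chi-1)$$
are evaluated at $x+\ell z$. By (2), $\|b\|_{\mathcal C^1(\Omega)}\le K$. By (6) and $\ell\le K$, we have $\|F\|_{\mathcal C^1(\Omega)}\le K\ell^{2q}\le K\ell^q$.

Let $M=\sup_{y\in C}|\nabla v(y)|/\ell(y)^{q-1}$, which is finite because $\rho\ge\varepsilon$. Then $|\nabla\tilde v|\le KM\ell^q$ on $\Omega$. For $z\in\Omega$ and $\lambda\in(0,1)$, the set $z+\lambda(\Omega-z)\subset\Omega$ has diameter at most $2\lambda$ and volume at least $\lambda^n/K$. Comparing $\tilde v(z)$ with its average over this set, and using (8), gives
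$$|\tilde v(z)|\le K(\lambda M+\lambda^{-n/2})\ell^q.$$
Now (E3) yields
$$\|\tilde v\|_{\mathcal C^{2,1/2}(\Omega\cap\{|z|<1/2\})}\le K(\lambda M+\lambda^{-n/2})\ell^q.\tag{9}$$
Since $\nabla\tilde v(0)=\ell\nabla v(x)$ and $x$ was arbitrary, $M\le K(\lambda M+\lambda^{-n/2})$. Choosing $\lambda$ with $K\lambda\le1/2$ bounds $M$ by a constant. The right side of (9) is therefore at most $K\ell^q$.

*Step 3: a global bound and the limit.* Undoing the scaling and using $q\ge5/2$, we obtain $|\nabla v(x)|\le K$ and $\|\nabla^2v(x)\|\le K\ell(x)^{1/2}$. We also obtain
$$\|\nabla^2v(x)-\nabla^2v(y)\|\le K|x-y|^{1/2}\tag{10}$$
when $|x-y|<\ell(x)/2$. If instead $|x-y|\ge\ell(x)/2$, then $\ell(x)$ and $\ell(y)$ are both at most $3|x-y|$, and (10) follows from the bound on $\nabla^2v$. As $v$ has mean zero, $\|v\|_{\mathcal C^{2,1/2}(C)}\le K$.

By the Arzelà–Ascoli theorem, along some sequence $\varepsilon\to0$ the solutions converge in $\mathcal C^2(C)$ to a function $v_0$ with the same norm bound and boundary condition. Equation (7) can be written as
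$$(J+\varepsilon^2)\Delta v-m\nabla J^\top\nabla v=\rho^{2m+2}\chi-(J+\varepsilon^2)^{m+1},$$
and $0\le\rho^{2m+2}\chi\le K\varepsilon^{2q}$. Thus $2m\mathcal Lv_0=-J^{m+1}$, and $u=2mv_0$ has the required properties. $\square$

Theorem 1 leads to the following algorithms, which we call *diffusive GTD2* and *diffusive TDC* according to the choice of $G$. Fix $m\ge(n+3)/2$ and any $\theta_0\in C$, $w_0\in\mathbb R^n$. Let the $\xi_k$ be uniform on $\{-1,1\}^n$, independent of each other and of the data. The updates are
$$w_{k+1}=w_k+\beta_kH_k,\tag{11}$$
$$\theta_{k+1}=\Gamma\Big(\theta_k+\alpha_kG_k+\sqrt{\alpha_k/m}\;\sigma_k\,\xi_k\Big).\tag{12}$$
If $\eta=0$, we follow (11) by a projection onto a ball containing $w_0$ and all $w_\theta$, $\theta\in C$, as Wang et al. (2021) do. No such step is needed if $\eta>0$.

The new term costs $n$ random signs and $O(n)$ operations. The cost per update is therefore $O(n)$ whenever it is for (1). The algorithms never compute $u$, and with $\eta>0$ they need no problem-dependent constants.

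## 5 Convergence Analysis

**Assumption A3** The sequences $\alpha_k$, $\beta_k$ and $\alpha_k/\beta_k$ are deterministic, positive and nonincreasing, and
$$\sum_k\alpha_k=\infty,\qquad\beta_k^2=O(\alpha_k),\qquad\sum_k\alpha_k\sqrt{\alpha_k/\beta_k}<\infty.$$

For example, $\alpha_k\propto(k+1)^{-0.9}$ and $\beta_k\propto(k+1)^{-0.6}$ satisfy both A3 and the conditions of Maei et al. The last two conditions imply $\sum_k\alpha_k^{5/4}<\infty$.

Let $t_N=\sum_{k<N}\alpha_k$. Let $I_N$ be a random index, independent of the run, that equals $k<N$ with probability $\alpha_k/t_N$.

**Theorem 2** (Global convergence of diffusive GTD2 and TDC). *Assume A1–A3 and consider the updates (11), (12).*

*(a) If $U\cap C\ne\emptyset$, then with probability one*
$$J(\theta_k)\to0\qquad\text{and}\qquad\operatorname{dist}(\theta_k,U\cap C)\to0.$$
*Moreover, $\mathbb E[J(\theta_{I_N})]=O\big(t_N^{-1/(m+1)}\big)$.*

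*(b) If $U\cap C=\emptyset$, then $\mathbb E[J(\theta_{I_N})]\le\bar J_m+O\big(t_N^{-1/(m+1)}\big)$, where*
$$\bar J_m=\Big(\frac1{|C|}\int_CJ^{-m-1}\Big)^{-1/(m+1)}$$
*tends to $\min_CJ$ as $m\to\infty$.*

The proof uses some elementary bounds and three lemmas. From now on, $K$ denotes deterministic constants that do not depend on $k$ or $N$. Let $\mathcal F_k$ be generated by $X_0,\dots,X_k$ and $\xi_0,\dots,\xi_{k-1}$. Write
$$Z_k=(\theta_k,w_k),\qquad e_k=w_k-w_{\theta_k},\qquad\zeta_k=\alpha_kG_k+\sqrt{\alpha_k/m}\,\sigma_k\xi_k .$$
Then $\theta_{k+1}=\theta_k+\zeta_k-p_k\nu_k$, where $p_k=\operatorname{dist}(\theta_k+\zeta_k,C)$. When $p_k>0$, the point $\theta_{k+1}$ lies on $\partial C$ and $\nu_k$ is the outward normal there.

If $\eta>0$, then $|w_{k+1}|\le(1-\eta\beta_k)|w_k|+K\beta_k$ once $\beta_k$ is small. If $\eta=0$, then $w_k$ is bounded by construction. In both cases $Z_k$ stays in a deterministic compact convex set, and
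$$|\zeta_k|+p_k+|Z_{k+1}-Z_k|\le K\sqrt{\alpha_k},\qquad|\mathbb E[\zeta_k\mid\mathcal F_k]|\le K\alpha_k.\tag{13}$$
We will sum by parts repeatedly: for positive nonincreasing $\lambda_k$ and bounded $y_k$,
$$\Big|\sum_{k<N}\lambda_k(y_k-y_{k+1})\Big|\le2\lambda_0\sup_k|y_k|.\tag{14}$$

**Lemma 2.** *Let $\lambda_k$ be deterministic, positive and nonincreasing.*

*(i) If $\sum_k\lambda_k\alpha_k<\infty$, then $\sum_k\lambda_k\mathbb E[p_k]<\infty$.*

*(ii) Let $F(Z,X)$ be Hölder in $Z$ with exponent $\kappa\in(0,1]$, and let $\bar F(Z)$ be its stationary mean. Then*
$$\Big|\sum_{k<N}\lambda_k\mathbb E[F(Z_k,X_k)-\bar F(Z_k)]\Big|\le K\Big(\lambda_0+\sum_{k<N}\lambda_k\alpha_k^{\kappa/2}\Big).$$

*Proof.* (i) Choose a closed ball $B(\theta^\circ,c)\subset C$ with $c>0$. When $p_k>0$, convexity gives $\nu_k^\top(\theta_{k+1}-\theta^\circ)\ge c$. Therefore
$$|\theta_k+\zeta_k-\theta^\circ|^2\ge|\theta_{k+1}-\theta^\circ|^2+2cp_k.$$
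With $y_k=\mathbb E|\theta_k-\theta^\circ|^2$, (13) gives $2c\,\mathbb E[p_k]\le y_k-y_{k+1}+K\alpha_k$. Now apply (14).

(ii) We use the Poisson equation method (Benveniste et al., 1990). Let $Q$ be the transition matrix of $(X_k)$. By irreducibility, a fixed linear map applied to $F(Z,\cdot)$ gives a function $\hat F(Z,\cdot)$ with $\hat F-Q\hat F=F-\bar F$. Thus $\hat F$ is bounded and $\kappa$-Hölder in $Z$. With $y_k=\mathbb E[\hat F(Z_k,X_k)]$, the Markov property and (13) give
$$\mathbb E[F(Z_k,X_k)-\bar F(Z_k)]=y_k-\mathbb E[\hat F(Z_k,X_{k+1})]=y_k-y_{k+1}+O(\alpha_k^{\kappa/2}).$$
Apply (14) again. $\square$

**Lemma 3.** $\sum_k\alpha_k\mathbb E|e_k|<\infty$.

*Proof.* The function $\psi(\theta,w)=|w-w_\theta|^2$ is twice continuously differentiable, and projecting $w$ (when $\eta=0$) cannot increase it. A Taylor expansion and (13) give
$$\mathbb E[\psi(Z_{k+1})-\psi(Z_k)]\le2\beta_k\mathbb E[e_k^\top H_k]+K\alpha_k+K\mathbb E[p_k].$$
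The function $(w-w_\theta)^\top H$ is Lipschitz in $Z$. Its stationary mean is $-(w-w_\theta)^\top W(w-w_\theta)\le-\mu\psi$, where $\mu>0$ is the least eigenvalue of $W$ over $C$.

Multiply the inequality by $\lambda_k=\sqrt{\alpha_k/\beta_k}$ and sum. Use (14), Lemma 2(i), and Lemma 2(ii) with weights $\lambda_k\beta_k=\sqrt{\alpha_k\beta_k}$ and $\kappa=1$. Since $\beta_k\sqrt{\alpha_k}\le K\alpha_k$ and $\sum_k\lambda_k\alpha_k<\infty$, we get
$$\sum_k\sqrt{\alpha_k\beta_k}\;\mathbb E|e_k|^2<\infty.$$
The claim follows from $\alpha_k|e_k|\le\sqrt{\alpha_k\beta_k}\,|e_k|^2+\lambda_k\alpha_k$. $\square$

The next lemma adapts to our setting an argument used for time averages of discretized diffusions (Lamberton & Pagès, 2002; Mattingly et al., 2010).

**Lemma 4.** *If $f\in\mathcal C^{2,1/2}(C)$ and $\partial_\nu f=0$ on $\partial C$, then*
$$\sup_N\Big|\sum_{k<N}\alpha_k\mathbb E[\mathcal Lf(\theta_k)]\Big|<\infty.$$

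*Proof.* When $p_k>0$ we have $\nabla f(\theta_{k+1})^\top\nu_k=0$, so $|\nabla f(\theta_k)^\top\nu_k|\le K\sqrt{\alpha_k}$. Expanding along the segment from $\theta_k$ to $\theta_{k+1}$ therefore gives
$$f(\theta_{k+1})-f(\theta_k)=\nabla f(\theta_k)^\top\zeta_k+\tfrac12\zeta_k^\top\nabla^2f(\theta_k)\zeta_k+O\big(\alpha_k^{5/4}+\sqrt{\alpha_k}\,p_k\big).$$
Let $F=\nabla f^\top G+\sigma^2\Delta f/(2m)$, which is $\frac12$-Hölder in $Z$. The vector $\xi_k$ is independent of $\mathcal F_k$, with mean zero and identity covariance. Hence
$$\mathbb E[f(\theta_{k+1})-f(\theta_k)]=\alpha_k\mathbb E[F(Z_k,X_k)]+O\big(\alpha_k^{5/4}+\sqrt{\alpha_k}\,\mathbb E[p_k]\big).$$
The left side telescopes, and the errors are summable by Lemma 2(i). By Lemma 2(ii) with $\lambda_k=\alpha_k$ and $\kappa=1/2$, the partial sums of $\alpha_k\mathbb E[\bar F(Z_k)]$ are bounded.

Finally, $\bar F$ is Lipschitz in $w$, and $\bar F(\theta,w_\theta)=\mathcal Lf(\theta)$ by (3). So $|\bar F(Z_k)-\mathcal Lf(\theta_k)|\le K|e_k|$, and Lemma 3 completes the proof. $\square$

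*Proof of Theorem 2.* (a) Applying Lemma 4 to the function $u$ of Theorem 1 gives
$$\sum_k\alpha_k\mathbb E[J(\theta_k)^{m+1}]<\infty.\tag{15}$$
The rate follows by Jensen's inequality.

For almost sure convergence, let
$$S_k=\mathbb E\Big[\sum_{j\ge k}\alpha_jJ(\theta_j)^{m+1}\,\Big|\,\mathcal F_k\Big].$$
This is a nonnegative supermartingale whose mean tends to zero by (15). Thus $S_k\to0$ almost surely. We show that $S_k$ controls $J(\theta_k)$.

Since $\theta_k\in C$, we have $|\theta_{j+1}-\theta_k|\le|\theta_j+\zeta_j-\theta_k|$. By (13), there is a constant $K_1$ such that
$$\mathbb E[|\theta_j-\theta_k|^2\mid\mathcal F_k]\le K_1(t_j-t_k),\qquad j\ge k.$$
Because $\sqrt J$ is $L$-Lipschitz, $J(\theta_j)\ge\frac12J(\theta_k)-L^2|\theta_j-\theta_k|^2$. Put $c=1/(4L^2K_1)$. Then
$$\mathbb E[J(\theta_j)\mid\mathcal F_k]\ge J(\theta_k)/4\qquad\text{whenever }0\le t_j-t_k\le cJ(\theta_k).$$
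The set of such $j$ is $\mathcal F_k$-measurable, and its step sizes sum to at least $cJ(\theta_k)$ because $t_j\to\infty$. By the conditional Jensen inequality,
$$S_k\ge c\,4^{-m-1}J(\theta_k)^{m+2}.$$
Hence $J(\theta_k)\to0$ almost surely. Since $J$ is continuous on the compact set $C$, with zero set $U\cap C$, also $\operatorname{dist}(\theta_k,U\cap C)\to0$.

(b) Here $J>0$ on $C$. By (E1), there is $v\in\mathcal C^{2,1/2}(C)$ with $\operatorname{div}(J^{-m}\nabla v)=(\bar J_m/J)^{m+1}-1$ and $\partial_\nu v=0$. By (4), $2m\mathcal Lv=\bar J_m^{m+1}-J^{m+1}$. Lemma 4 gives
$$\mathbb E[J(\theta_{I_N})^{m+1}]\le\bar J_m^{m+1}+K/t_N,$$
and Jensen's inequality gives the bound. Finally, $1/\bar J_m$ is the normalized $L^{m+1}$ norm of $1/J$, which tends to $\max_C1/J$. $\square$

If $U\cap C$ is finite and nonempty, $\theta_k$ converges to a single TD solution, because its increments tend to zero. For feedforward networks, the hypothesis of part (a) can be checked in advance.

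**Corollary 1.** *Let $V_\theta$ be a multilayer perceptron of any width and depth, with at least one hidden layer, $\mathcal C^3$ activations and an affine output layer. Let $C$ be a ball about the origin of radius greater than $\max_s|R(s)|/(1-\gamma)$, and let $\eta>0$. Under A1 and A3, $\operatorname{dist}(\theta_k,U\cap C)\to0$ almost surely.*

*Proof.* Set the output bias to $\mathbb E[r]/(1-\gamma)$ and all other parameters to zero. At this point of $C$, $\mathbb E[\delta]=0$ and $\phi$ does not depend on $s$. So $g=0$, and Theorem 2(a) applies. $\square$

At that point $\mathbb E[\phi\phi^\top]$ has rank one, so results that assume nonsingularity on $C$ do not cover these networks. The same point shows that a TD solution can be a poor predictor. Our theorem does not say which solution is reached.

When there is no TD solution, the noise in (12) does not die out. To retain convergence to $\Lambda$ in that case, fix a budget $B>0$ and set $\sigma_k=0$ from the time
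$$\tau=\inf\Big\{k:\sum_{j\le k}\alpha_j|w_j|^{2m+2}>B\Big\}$$
onward.

**Theorem 3** (Convergence with a noise budget). *Under A1–A3, the budgeted algorithms satisfy $\operatorname{dist}(\theta_k,\Lambda)\to0$ almost surely. If $U\cap C\neq\emptyset$, then $\operatorname{dist}(\theta_k,U\cap C)\to0$ with probability at least $1-K/B$, where $K$ does not depend on $B$.*

*Proof.* Run the unbudgeted algorithm on the same data and signs, and let $A=\sum_k\alpha_k|w_k|^{2m+2}$ for that run. The two runs agree up to time $\tau$, so $\tau<\infty$ exactly when $A>B$. We have $\mu|w_\theta|^2\le J(\theta)\le K|w_\theta|^2$, and $|w_k|^{2m+2}$ differs from $|w_{\theta_k}|^{2m+2}$ by at most $K|e_k|$.

If $U\cap C\ne\emptyset$, then (15) and Lemma 3 give $\mathbb E[A]<\infty$, so $\mathbb P(\tau<\infty)\le\mathbb E[A]/B$. On $\{\tau=\infty\}$, Theorem 2 gives convergence to $U\cap C\subset\Lambda$. If $U\cap C=\emptyset$, then $J$ is bounded away from zero, so $A=\infty$ and $\tau<\infty$ almost surely.

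It remains to treat the events $\{\tau=t\}$. For this it suffices to prove convergence to $\Lambda$ when the noise stops at a deterministic time $t$. Lemmas 2 and 3 still hold for such a run, because (13) does. Following Davis and Drusvyatskiy (2019), use the Moreau envelope
$$f(\theta)=\min_{y\in C}\{J(y)+L|y-\theta|^2\},\qquad\theta\in\mathbb R^n.$$
By (2) the minimized function is strongly convex. Its minimizer $y=y(\theta)$ is thus Lipschitz in $\theta$, and $\nabla f(\theta)=2L(\theta-y)$. Also $f(\Gamma\theta)\le f(\theta)$.

For $\theta\in C$, optimality of $y$ gives $\nabla J(y)^\top(\theta-y)\ge2L|\theta-y|^2$. Together with (2), this gives $\nabla J(\theta)^\top\nabla f(\theta)\ge\frac12|\nabla f(\theta)|^2$. If $\nabla f(\theta)=0$, then $y=\theta$, so $\theta\in\Lambda$.

For $k\ge t$,
$$f(\theta_{k+1})\le f(\theta_k)+\alpha_k\nabla f(\theta_k)^\top G_k+K\alpha_k^2.$$
By Lemma 2(ii), Lemma 3 and (3), $\sum_k\alpha_k\mathbb E|\nabla f(\theta_k)|^2<\infty$. Thus $a_k=|\nabla f(\theta_k)|^2$ satisfies $\sum_k\alpha_ka_k<\infty$ almost surely, and so $\liminf a_k=0$. Since $|a_{k+1}-a_k|\le K\alpha_k$ for $k\ge t$, every sufficiently late crossing from below $\epsilon$ to above $2\epsilon$ adds at least $\epsilon^2/(2K)$ to that sum. Hence $a_k\to0$, and every limit point of $(\theta_k)$ lies in $\Lambda$. $\square$

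## 6 Examples

Consider an off-policy problem in which every observed transition goes from state 1 to state 2 with reward zero. Given any $\mathcal C^3$ function $g:\mathbb R\to\mathbb R$, let
$$V_\theta(1)=\theta,\qquad V_\theta(2)=(\theta+g(\theta))/\gamma,\qquad C=[-3,3],\qquad\eta=0.$$
Then $\phi=1$, the expected TD update is $g$, and $J=g^2$. The smoothness and nonsingularity assumptions of Maei et al. hold.

First take $g(\theta)=\theta^3-3\theta+3$. Its only root lies in $(-3,-2)$, and $J$ has a local minimum at $\theta=1$ with value 1. Away from $\partial C$, the original GTD2 reads
$$w_{k+1}=(1-\beta_k)w_k+\beta_kg(\theta_k),\qquad\theta_{k+1}-1=(\theta_k-1)\big(1-3\alpha_kw_k(\theta_k+1)\big).$$
Let $\theta_0\in[0,2]$, $w_0=0$, $\beta_k\le1$ and $\alpha_k\le1/45$. By induction, $\theta_k\in[0,2]$ and $w_k\in[0,5]$. Since $g\ge1$ on $[0,2]$, we have $\liminf w_k\ge1$, and so $\theta_k\to1$. Theorem 2(a) is therefore false for the unmodified algorithm. The diffusive algorithms converge to the root almost surely.

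Next take $g(\theta)=\theta^8(2+\sin(1/\theta))$, with $g(0)=0$. Its derivative changes sign infinitely often near zero, so spurious local minima of $J$ accumulate at the only solution. The objective is not Morse and satisfies no Łojasiewicz gradient inequality there. Theorem 2 still gives $\theta_k\to0$ almost surely.

This family also shows that the two almost sure conclusions, convergence to $U\cap C$ when it is nonempty and to $\Lambda$ otherwise, cannot both hold for one algorithm.

**Proposition 1.** *Consider any randomized algorithm that generates $\theta_k\in C$ and accesses the approximator only through its values and derivatives at the iterates. Suppose that $\operatorname{dist}(\theta_k,U\cap C)\to0$ almost surely for every $\mathcal C^\infty$ function $g$ with a root in $C$. Then for $g(\theta)=1+\theta^2$, where $\Lambda=\{0\}$, its iterates are almost surely dense in $C$.*

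*Proof.* Otherwise some open interval in $C$ with rational endpoints is never visited, with positive probability. Modify $g$ smoothly on a compact subinterval so that it has a root there. On that event, the run with the same random choices is unchanged. It stays a positive distance from all the roots, which contradicts the hypothesis. $\square$

## 7 Conclusions and future work

Adding error-scaled noise to nonlinear GTD2 and TDC turns their local guarantee into almost sure convergence to TD solutions, whenever the parameter set contains one. The result holds for every three times continuously differentiable approximator, needs no rank or nondegeneracy condition, and keeps the linear cost per step.

The guarantee does not make global search fast. The exponent $1/(m+1)$ in our worst-case rate deteriorates with $n$, and $m$ cannot be made much smaller: the underlying diffusion fails to converge for $m<n/2-1$ even on Morse objectives (Benaïm & Miclo, 2024). Our step-size conditions also exclude some schedules allowed by Maei et al., and we have run no experiments. Natural next questions are faster rates for well-behaved objectives, steering toward TD solutions with low prediction error, and extensions to eligibility traces and control.

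## Footnotes

[1] Maei et al. state their theorem for asymptotically stable equilibria. Without an excitation condition, unstable equilibria must also be allowed. In the first example of Section 6, the iterates (1) started at $(\theta,w)=(-1,5)$ remain at a local maximum of $J$.
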